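# Why a Per-Handset Surcharge Is Not Chip-Neutral When a Tax Is: A Short Proof of Yi's Duopoly Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yi (2026) studies the royalty surcharge at issue in *FTC v. Qualcomm* in a price-setting duopoly with substitute chips, dominant own-price effects, and best-response slopes between zero and one. His central theorem says that a small per-handset surcharge raises both prices by less than an equal tax, and that the shortfall is larger for Qualcomm. If a small tax raises the two prices equally, the surcharge raises the rival's price by more than Qualcomm's and lowers the rival's output. If, further, a uniform price increase costs the firms equal sales, the rival's output falls relative to Qualcomm's. I give a simpler proof under the same assumptions. The two price responses are the middle terms of a monotone sequence of four numbers, and each end term comes from one firm's first-order condition alone. Comparing the ends proves the theorem without solving for any price response. The same observation recovers Yi's formulas for quasi-symmetric linear demand. It also extends the theorem to charges of any size, provided the assumptions hold on the convex hull of the interior equilibria compared and tax neutrality, where used, holds at that size.

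## 1. Introduction

In *FTC v. Qualcomm*,[1] the district court found that Qualcomm had used its position in modem chips to charge handset makers more than a fair, reasonable, and non-discriminatory (FRAND) patent royalty. The Ninth Circuit reversed. One of its reasons was that a handset maker owed the same royalty whichever chip it bought, so that Qualcomm's policy was "chip-neutral."

Yi (2026) tests that reasoning by comparing the surcharge with an equal government tax. The rival chip maker, called Intel, cannot tell the two apart. Qualcomm can, because it receives the surcharge. The upward pressure that the surcharge puts on Qualcomm's price is only a fraction of the pressure from the tax, and the fraction is the diversion ratio $\delta<1$. Yi's central result, his Propositions 5 to 8, turns this difference in incentives into a ranking of equilibrium prices and outputs. In particular, under standard regularity conditions, if a small per-handset tax raises both prices equally, a small surcharge raises Intel's by more.

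The work in the proof lies in passing from incentives to equilibrium, since each price feeds back on the other. Yi does this by solving. He computes four pass-through rates by Cramer's rule and splits the determinants to compare them. He takes the sign of the surcharge's pass-through from an earlier proposition, and he substitutes the resulting formulas into demand to rank the outputs.

The feedback does not have to be solved. Ask of each firm what *common* increase in the two prices would restore its own first-order condition, and call the answer its *anchor*. Then the list

$$\text{Qualcomm's anchor},\quad \text{Qualcomm's response},\quad \text{Intel's response},\quad \text{Intel's anchor}$$

is strictly increasing, constant, or strictly decreasing. A neutral tax makes the middle terms equal, so the anchors are equal too. Replacing the tax with a surcharge multiplies the first anchor by $\delta$ and leaves the last alone. The list now increases, so Intel's price rises by more than Qualcomm's.

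The model, the theorem, and the diversion-ratio mechanism are Yi's, and his is the only earlier proof I know. He builds on the account of the surcharge as a tax in Shapiro and Waehrer (2023). That a firm prices less aggressively when it earns a margin on a rival's sales is familiar from work on vertical integration (Chen 2001; Sappington 2005; Moresi and Salop 2013).

The tool also has antecedents. Dixit (1986) uses stability conditions to sign oligopoly comparative statics, and Norris, Johnson, and Spitkovsky (2023) bound comparative statics under diagonal dominance. Amiti, Itskhoki, and Konings (2019) write a firm's price change as a weighted combination of its own cost change and its competitors' price changes. With symmetric firms, the tax anchor is the industry pass-through rate studied by Anderson, de Palma, and Kreider (2001) and Weyl and Fabinger (2013). The monotonicity of the list is an elementary case of the maximum principle, the one that orders the voltages along resistors in series (see Doyle and Snell 1984). My contribution is to put Yi's comparison in a form where this fact settles it.

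Section 2 recalls the model. Section 3 states the one lemma, and Section 4 lists the anchors. Section 5 states Yi's theorem (Propositions 1 and 2) and derives his linear formulas (Proposition 3). Section 6, which the main proof does not use, treats charges of any size. Section 7 closes the paper. Proposition 3 is proved in the text, and the other proofs are in Appendix A.

[1] *FTC v. Qualcomm Inc.*, 411 F. Supp. 3d 658 (N.D. Cal. 2019), *rev'd and vacated*, 969 F.3d 974 (9th Cir. 2020).

## 2. The Model

I use Yi's model and his labels for the assumptions. Qualcomm (firm 1) and Intel (firm 2) have constant marginal costs $c_i$. They simultaneously set all-in prices $p_i$, which include any royalty and tax. Demands $q^i(p_1,p_2)$ are twice continuously differentiable, and subscripts on functions indicate derivatives with respect to prices.

Each handset bears a FRAND royalty $r^F$ and a surcharge $s$, both paid to Qualcomm, and a tax $t$, paid to the government.[2] Profits are

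$$\pi^1=(p_1-c_1-t)q^1+(r^F+s)q^2,\qquad \pi^2=(p_2-c_2-r^F-s-t)q^2 .$$

The three regimes are the FRAND benchmark ($s=t=0$), the government tax ($s=0$), and the surcharge ($t=0$). Their equilibrium prices are $p^F$, $p^G$, and $p^N$. Equilibria are interior, with positive sales for both firms, and so satisfy

$$\pi^1_1=q^1+(p_1-c_1-t)q^1_1+(r^F+s)q^2_1=0, \tag{Eq 2.1}$$

$$\pi^2_2=q^2+(p_2-c_2-r^F-s-t)q^2_2=0. \tag{Eq 2.2}$$

In the following assumptions, $i=1,2$ and $j\ne i$.

*Downward-Sloping Demand.*
$$q^i_i<0. \tag{A1}$$

*Substitute Chips.*
$$q^j_i>0. \tag{A2}$$

*Partial Diversion.*
$$q^i_i+q^j_i<0. \tag{A3}$$

*Sales Loss from a Uniform Price Increase.*
$$q^i_1+q^i_2<0. \tag{A4}$$

*Concavity, Strategic Complementarity, and Stability.*
$$\pi^i_{ii}<-\pi^i_{ij}<0. \tag{A5}$$

The comparison of the two outputs uses a stronger form of (A4).

*Equal Sales Loss.*
$$q^1_1+q^1_2=q^2_1+q^2_2<0. \tag{A4′}$$

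By (A1)–(A3), the diversion ratio from Qualcomm to Intel satisfies

$$0<\delta\equiv -q^2_1/q^1_1<1 .$$

Until Section 6, all derivatives are evaluated at the benchmark, and the assumptions are needed only there.

[2] All charges in this paper are per handset. Yi also summarizes results on ad-valorem royalties. Their formal statements are deferred to an appendix that the cited version does not contain, and I do not address them.

## 3. Benchmark: Price Responses at the FRAND Equilibrium

Introduce a small charge at the benchmark. Let $x_i$ be the derivative of firm $i$'s equilibrium price with respect to the charge. Let $e_i$, the *pressure* on firm $i$, be the derivative of $\pi^i_i$ with respect to the charge at fixed prices. Differentiating the first-order conditions gives

$$\pi^i_{ii}\,x_i+\pi^i_{ij}\,x_j+e_i=0,\qquad i=1,2. \tag{Eq 3.1}$$

Define

$$h_i\equiv-(\pi^i_{ii}+\pi^i_{ij}),\qquad \lambda_i\equiv \pi^i_{ij}/h_i,\qquad k_i\equiv e_i/h_i .$$

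Both $h_i$ and $\lambda_i$ are positive by (A5). The number $k_i$ is firm $i$'s *anchor*: its own equation in (Eq 3.1) would hold if both prices rose by $k_i$. I call $(k_1,x_1,x_2,k_2)$ the *chain*.

**Lemma 1.** *If $(x_1,x_2)$ satisfies (Eq 3.1) with coefficients obeying (A5), the three successive differences of the chain are*

$$\lambda_1(x_2-x_1),\qquad x_2-x_1,\qquad \lambda_2(x_2-x_1).$$

*The chain is therefore strictly increasing, constant, or strictly decreasing.*

The lemma is purely algebraic, and it also justifies the differentiation. If $e_1=e_2=0$, both ends of the chain are zero, so $x_1=x_2=0$. The Jacobian of the first-order conditions is thus nonsingular. By the implicit function theorem, their solution near $p^F$ is unique and differentiable in $(s,t)$. As in Yi, statements about small charges refer to the equilibria on this branch.

## 4. The Tax and the Surcharge

Write

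$$u_i\equiv\left.\frac{dp^G_i}{dt}\right|_{t=0},\qquad v_i\equiv\left.\frac{dp^N_i}{ds}\right|_{s=0},\qquad m_i\equiv\frac{-q^i_i}{h_i}>0 .$$

The pressures are the coefficients of $t$ and $s$ in (Eq 2.1) and (Eq 2.2). For the tax they are $(-q^1_1,\,-q^2_2)$. For the surcharge they are $(q^2_1,\,-q^2_2)=(-\delta q^1_1,\,-q^2_2)$. Since (Eq 3.1) is linear, $u-v$ satisfies it with the difference of these pressures. Lemma 1 therefore applies to each row of the following table.

| Chain | $k_1$ | $x_1$ | $x_2$ | $k_2$ |
|---|---|---|---|---|
| Tax | $m_1$ | $u_1$ | $u_2$ | $m_2$ |
| Surcharge | $\delta m_1$ | $v_1$ | $v_2$ | $m_2$ |
| Difference | $(1-\delta)m_1$ | $u_1-v_1$ | $u_2-v_2$ | $0$ |

## 5. The Failure of Chip Neutrality

Yi reads the chip-neutrality defense as presupposing that a small tax moves both prices equally. He gives this premise a name.

*Qualcomm's Implicit Assumption.*
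$$u_1=u_2 .$$

The next two propositions are his central result, with the hypotheses and conclusions unchanged.

**Proposition 1 (Prices; Yi's Propositions 5 and 6).** *Assume (A1)–(A5).*

*(i) Each price responds less to a small surcharge than to a small tax, and Qualcomm's shortfall is the larger:*
$$0<u_2-v_2<u_1-v_1 .$$

*(ii) Under Qualcomm's Implicit Assumption, a small surcharge raises both prices, and Intel's by more:*
$$0<v_1<v_2 .$$

In part (ii), the surcharge amounts to a uniform price increase followed by an increase in Intel's price alone. Both steps cost Intel sales, while the second gains sales for Qualcomm.[3] Let $y_i\equiv dq^i(p^N)/ds$ at $s=0$.

**Proposition 2 (Outputs; Yi's Propositions 7 and 8).** *Assume (A1)–(A5) and Qualcomm's Implicit Assumption.*

*(i) A small surcharge lowers Intel's output: $y_2<0$.*

*(ii) If (A4′) also holds, then $y_2<y_1$. Any loss of output for Qualcomm is thus strictly smaller than Intel's.*

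The proofs use tax neutrality only to order the ends of the surcharge chain, so they also identify the exact condition for the price ranking.

**Corollary 1.** *Under (A1)–(A5), $v_2-v_1$ has the sign of $m_2-\delta m_1$. Propositions 1(ii) and 2 remain true when Qualcomm's Implicit Assumption is weakened to $\delta m_1<m_2$.*

Some such condition is needed. Take $q^1=a_1-4p_1+3p_2$ and $q^2=a_2+3p_1-9p_2$, with intercepts large enough for positive sales. Then (A1)–(A5) hold, with $\delta=3/4$, $m_1=4/5$, and $m_2=3/5$. The surcharge chain is constant and the tax chain is not. In this market the surcharge is neutral in prices although the tax is not.

With linear demand, the spacing of the chain gives the magnitudes as well, and the equilibrium price levels need not be found.

**Proposition 3 (Linear Demand; Yi's Proposition 9).** *Let $q^i=B(a_i-p_i+dp_j)$, where $0<d<1$ and $a_i,B>0$. For charges of any size at which the equilibria are interior, the changes from the benchmark are as follows.*

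*(i) Under a tax $t$,*
$$\Delta p_1=\Delta p_2=\frac{t}{2-d},\qquad \Delta q^1=\Delta q^2=-B\frac{1-d}{2-d}\,t .$$

*(ii) Under a surcharge $s>0$,*
$$\Delta p_1=\frac{3d}{4-d^2}\,s\;<\;\Delta p_2=\frac{2+d^2}{4-d^2}\,s,$$
$$\Delta q^2=-B\frac{2(1-d^2)}{4-d^2}\,s\;<\;\Delta q^1=-B\frac{d(1-d^2)}{4-d^2}\,s\;<\;0 .$$

*Proof.* The first-order conditions are affine in $(p_1,p_2,s,t)$, so the price changes are exactly $u_it$ and $v_is$. Here $\pi^i_{ii}=-2B$ and $\pi^i_{ij}=dB$, so $m_i=1/(2-d)$ and $\lambda_i=d/(2-d)$. Also $\delta=d$.

The tax chain has equal ends, so $u_1=u_2=1/(2-d)$. The surcharge chain rises from $d/(2-d)$ to $1/(2-d)$ in steps proportional to $d$, $2-d$, and $d$. Each outer step is therefore

$$\frac{d}{2+d}\cdot\frac{1-d}{2-d}=\frac{d(1-d)}{4-d^2}.$$

Adding this to the left end gives $v_1=3d/(4-d^2)$. Subtracting it from the right end gives $v_2=(2+d^2)/(4-d^2)$. The output changes follow from $\Delta q^i=B(-\Delta p_i+d\,\Delta p_j)$. ■

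[3] Yi uses this two-step decomposition to sign total output in the proof of his Proposition 1, and his proof of Proposition 7 is essentially the argument given here for Proposition 2(i). Applying the decomposition to both firms replaces his separate calculation for Proposition 8.

## 6. Charges of Any Size under General Demand

Yi compares a tax and a surcharge of finite size under the linear demand of Proposition 3. Lemma 1 needs only the inequalities (A5), which survive averaging along a line segment, so it applies to finite changes under nonlinear demand too.

**Proposition 4 (Charges of Any Size).** *Fix $s=t>0$, and let $p^F$, $p^G$, and $p^N$ be interior equilibria of the three regimes. Suppose that, throughout the convex hull of these points, demand satisfies (A1)–(A4) and the surcharge-regime profits satisfy (A5).*

*(i) Then $0<p^G_2-p^N_2<p^G_1-p^N_1$.*

*(ii) If the tax $t$ raises both prices equally, then $0<p^N_1-p^F_1<p^N_2-p^F_2$ and $q^2(p^N)<q^2(p^F)$.*

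*(iii) If the tax $t$ raises both prices equally and (A4′) holds on the convex hull, then $q^2(p^N)-q^2(p^F)<q^1(p^N)-q^1(p^F)$.*

## 7. Concluding remarks

Under (A1)–(A5), the firm with the higher anchor has the larger price response to a small charge. Given the anchors, the feedback weights $\lambda_i$ determine how far apart the responses lie but cannot reverse their order. Yi's theorem then comes down to two facts: a neutral tax has equal anchors, and turning that tax into a surcharge lowers Qualcomm's anchor alone. Whether the assumptions describe the actual market for modem chips is an empirical question that the proof leaves open.

**References**

**Amiti, Mary, Oleg Itskhoki, and Jozef Konings.** 2019. "International Shocks, Variable Markups, and Domestic Prices." *Review of Economic Studies* 86(6): 2356–2402.

**Anderson, Simon P., André de Palma, and Brent Kreider.** 2001. "Tax Incidence in Differentiated Product Oligopoly." *Journal of Public Economics* 81(2): 173–192.

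**Chen, Yongmin.** 2001. "On Vertical Mergers and Their Competitive Effects." *RAND Journal of Economics* 32(4): 667–685.

**Dixit, Avinash.** 1986. "Comparative Statics for Oligopoly." *International Economic Review* 27(1): 107–122.

**Doyle, Peter G., and J. Laurie Snell.** 1984. *Random Walks and Electric Networks.* Washington, DC: Mathematical Association of America.

**Moresi, Serge, and Steven C. Salop.** 2013. "vGUPPI: Scoring Unilateral Pricing Incentives in Vertical Mergers." *Antitrust Law Journal* 79(1): 185–214.

**Norris, Jordan, Charles Johnson, and Ilya Spitkovsky.** 2023. "Bounding Comparative Statics under Diagonal Dominance." New York University Abu Dhabi, Division of Social Science Working Paper 0082.

**Sappington, David E. M.** 2005. "On the Irrelevance of Input Prices for Make-or-Buy Decisions." *American Economic Review* 95(5): 1631–1638.

**Shapiro, Carl, and Keith Waehrer.** 2023. "Using and Misusing Microeconomics: Federal Trade Commission v. Qualcomm." In *Antitrust Economics at a Time of Upheaval: Recent Competition Policy Cases on Two Continents*, edited by John Kwoka, Tommaso Valletti, and Lawrence J. White. Boston: Competition Policy International.

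**Weyl, E. Glen, and Michal Fabinger.** 2013. "Pass-Through as an Economic Tool: Principles of Incidence under Imperfect Competition." *Journal of Political Economy* 121(3): 528–583.

**Yi, Sang-Seung.** 2026. "Why a Non-Discriminatory Royalty Surcharge Is Not Chip-Neutral: The Error in *FTC v. Qualcomm*." arXiv:2609.18161, version dated August 30, 2026.

## Appendix A: Proofs

*Proof of Lemma 1.* Substitute $\pi^i_{ii}=-h_i-\pi^i_{ij}$ in (Eq 3.1) and divide by $h_i$:

$$x_i-k_i=\lambda_i(x_j-x_i).$$

Thus $x_1-k_1=\lambda_1(x_2-x_1)$ and $k_2-x_2=\lambda_2(x_2-x_1)$. Since $\lambda_1,\lambda_2>0$, all three differences have the same sign. ■

*Proof of Proposition 1.* (i) The difference chain starts at $(1-\delta)m_1>0$ and ends at $0$. It is therefore strictly decreasing, so $u_1-v_1>u_2-v_2>0$.

(ii) Since $u_1=u_2$, the tax chain is constant and $m_1=m_2$. Hence $\delta m_1<m_2$, and the surcharge chain is strictly increasing: $0<\delta m_1<v_1<v_2$. ■

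*Proof of Proposition 2.* Differentiating demand gives

$$y_i=q^i_1v_1+q^i_2v_2=(q^i_1+q^i_2)\,v_1+q^i_2\,(v_2-v_1), \tag{Eq A.1}$$

and both $v_1$ and $v_2-v_1$ are positive by Proposition 1(ii). In the last expression, the first term is negative by (A4), and it is the same for both firms under (A4′). The second term is negative for Intel by (A1) and positive for Qualcomm by (A2). Both parts follow. ■

This completes the proof of Yi's theorem. The remaining proofs concern the additions.

*Proof of Corollary 1.* The direction of the surcharge chain is given by its ends, $\delta m_1$ and $m_2$. If $\delta m_1<m_2$, then $0<\delta m_1<v_1<v_2$, which is the only consequence of tax neutrality used in proving Proposition 2. ■

*Proof of Proposition 4.* Let $\pi^i$ denote profits in the surcharge regime. Take two of the three equilibria, $P$ and $P'$, and put $x=P'-P$. With bars denoting averages over the segment joining them, the fundamental theorem of calculus gives

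$$\bar\pi^i_{ii}\,x_i+\bar\pi^i_{ij}\,x_j+e_i=0,\qquad e_i\equiv\pi^i_i(P)-\pi^i_i(P').$$

The averaged coefficients obey (A5), so Lemma 1 applies. By the first-order conditions of the three regimes,

$$(\pi^1_1,\pi^2_2)=\begin{cases}(0,\;0)&\text{at }p^N,\\ \big(s(q^1_1+q^2_1),\;0\big)&\text{at }p^G,\\ (sq^2_1,\;-sq^2_2)&\text{at }p^F.\end{cases}$$

First take $P=p^N$ and $P'=p^G$. Then $e_1>0$ by (A3), and $e_2=0$. The chain decreases strictly to zero, which proves (i).

Next take $P=p^F$ and $P'=p^N$. Both pressures are positive by (A1) and (A2), so both ends of the chain are positive and $x_1>0$. If the tax raises both prices equally, then by (i)

$$x_2-x_1=(p^G_1-p^N_1)-(p^G_2-p^N_2)>0 .$$

Finally,

$$q^i(p^N)-q^i(p^F)=(\bar q^i_1+\bar q^i_2)\,x_1+\bar q^i_2\,(x_2-x_1).$$

The averages inherit (A1), (A2), (A4), and, when it is assumed, (A4′). The terms are therefore signed and compared as in (Eq A.1), which completes (ii) and (iii). ■
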